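\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\intercal}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bD}{\mathbf{\Delta}}
\newcommand{\bO}{\mathbf{\Omega}}
\newcommand{\bG}{\mathbf{\Gamma}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\collapse}{\mathsf{NP}\subseteq\mathsf{P/poly}}
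\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{The Closest Norm with an Exactly Solvable\\ Inner Problem of Adversarial Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inner maximization of adversarial training has an exact solution for very few norms, once the loss depends on many linear scores. The norm is a modeling choice, so one may hope to replace an intractable norm by a nearby one that can be solved exactly. We determine how near it can be. For every norm on $\R^d$ that is invariant under permutations and sign changes, and every non-affine convex loss of polynomial growth, we give a formula for the distance to the closest exactly solvable norm. The formula cannot be improved by any power of $d$ unless $\collapse$, although the competing norm is arbitrary. For Gaussian graphical models, the optimal replacement lets the adversary choose between a Euclidean perturbation and a single coordinate. In particular, no exactly solvable norm lies within $d^{1/2-c}$ of $\ell_\infty$, for any $c>0$, even though the $\ell_\infty$ problem has a constant-factor approximation. For non-quadratic losses, a polytope with $O(d^2)$ vertices is optimal. The proofs rest on a hardness criterion that holds for every norm: an exact solution can exist only if dropout nearly preserves the expected dual norm of every Gaussian sum. For graphical models, the lower bounds apply to the training problem as well.
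\end{abstract}

\section{Introduction}
\label{sec:intro}

Adversarial training evaluates each sample at its worst perturbation in a norm ball. \citet{maurya} ask when this inner problem can be solved exactly. For the usual losses of a single linear score, they give closed forms under every norm. Their results for richer models are more limited. For Gaussian graphical models, where the loss is a convex quadratic, they solve the Euclidean case, while their semidefinite program for $\ell_\infty$ is a relaxation (Section~\ref{sec:three}). For two-layer networks, their method finds a critical point.

Hardness for one norm does not settle their question, because applications rarely dictate the norm precisely. A ball that approximates the cube within a modest factor would be a useful threat model, and there are many candidates. Polytopes with few vertices and ellipsoids are the classical tractable sets for quadratic losses \citep{bental}. One may also intersect a bounded number of ellipsoids \citep{bienstock}, take convex hulls of such sets, or look for new constructions. We therefore ask:
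\begin{quote}
\emph{How close to a given norm is the nearest norm whose inner problem is exactly solvable?}
\end{quote}
We answer this for all symmetric norms and for several families without symmetry (Table~\ref{tab:results}).

\begin{table}[t]
\caption{Distance from a unit ball $K\subset\R^d$ to the closest exactly solvable one. Each entry is attained up to a constant, and cannot be improved by a power of $d$ unless $\collapse$ (Theorems~\ref{thm:upper}, \ref{thm:main} and~\ref{thm:cotype}). The quantities $D$, $r$ and $R$ are defined in Section~\ref{sec:surrogates}.}
\label{tab:results}
\centering
{\footnotesize
\begin{tabular}{@{}lp{1.65in}ll@{}}
\toprule
Norm constraint & Prior results (quadratic loss) & Quadratic loss & Other convex losses\\
\midrule
$\ell_\infty$ & Approximation threshold $\pi/2$ \citep{nesterov,briet} & $d^{1/2}$ & $d^{1/2}$\\
$\ell_p$, $2\le p<\infty$ & Constant threshold for $p>2$ \citep{bgglt} & $d^{1/2-1/p}$ & $d^{1/2}$\\
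$\ell_p$, $1\le p\le2$ & NP-hard for $p=4/3$ \citep{barak} & $d^{(1-1/p)(2/p-1)}$ & $d^{1-1/p}$\\
$k$ pixels, $B_\infty\cap kB_1$ & -- & $\min\{k,\max\{\sqrt k,\sqrt{d/k}\}\}$ & $\min\{k,\sqrt d\}$\\
Any symmetric norm & -- & $D(K,r)$ & $D(K,R/\sqrt d)$\\
Zonotopes, spectral norm & -- & Distance to an ellipsoid & Not treated\\
\bottomrule
\end{tabular}}
\end{table}

Most earlier work fixes an $\ell_p$ ball and approximates the optimal value, which for a quadratic loss is a squared $p\to2$ matrix norm \citep{steinberg,barak,bgglt,hopkins}. Hardness of approximation within a factor $\rho$ directly excludes exactly solvable norms only up to distance $\sqrt\rho$. For the cube this is $\sqrt{\pi/2}$, whereas the answer is $\sqrt d$. The closest work in spirit is that of \citet{bln}, who treat arbitrary norms. Under complexity assumptions, they show that constant-factor approximation of \emph{indefinite} quadratic forms requires a slowly growing type-2 constant. We take from them the idea of reading hardness from the geometry of the norm. The boundary for convex losses is different: the $\ell_1$ ball has the largest possible type-2 constant, and its inner problem is easy.

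\paragraph{Our Contributions.}
\begin{itemize}
\item \textbf{A hardness criterion for any norm:} We define the dropout defect of a norm, and show that the quadratic inner problem encodes 3SAT whenever the defect is polynomially large (Theorem~\ref{thm:dropout}). A Gaussian width plays the same role for other losses (Theorem~\ref{thm:width}).
\item \textbf{The closest exactly solvable norm:} For every symmetric norm, two elementary constructions are optimal among all exactly solvable norms, one for quadratic losses and one for the rest (Theorem~\ref{thm:main}).
\item \textbf{Norms without symmetry:} If the dual norm has finite cotype, an exact solution for the quadratic loss forces the norm to be nearly Euclidean. If it has cotype 2, an ellipsoid is the optimal replacement (Theorem~\ref{thm:cotype}).
\item \textbf{Training:} Under any norm, an accurate algorithm for adversarial training of Gaussian graphical models solves our hard inner problems (Theorem~\ref{thm:training}).
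\end{itemize}

\section{Preliminaries}
\label{sec:prelim}

Let $K\subset\R^d$ be the unit ball of a norm and let $l:\R\to\R$ be convex. We study the inner problem
\begin{align}
\label{eq:inner}
\max_{\bD\in K}\ \frac1m\sum_{j=1}^m l\left(\bw_j\T\bD+c_j\right),
\end{align}
where the sample, the labels and the radius are absorbed into the rational inputs $\bw_j$ and $c_j$. It covers multi-output regression, multi-label classification with the hinge or logistic loss, and two-layer networks with a convex activation and equal output weights. For $l(t)=t^2$, $c_j=\bw_j\T\bx$ and $\bO=\frac1m\sum_j\bw_j\bw_j\T$, it is the inner problem of a Gaussian graphical model with precision matrix $\bO$:
\begin{align}
\label{eq:ggm}
\max_{\bD\in K}\ (\bx+\bD)\T\bO(\bx+\bD).
\end{align}
We write $Q_K(\bO)$ for the value of Eq.~\eqref{eq:ggm} at $\bx=\mathbf0$.

The loss is fixed, has polynomial growth, and can be evaluated to any accuracy in polynomial time. Asymptotic statements refer to a family with one ball in each dimension $d\ge2$. To permit rounding, we assume that all norms are within a factor $2^{\poly(d)}$ of the Euclidean norm.

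\paragraph{Notation:} Vectors and matrices are bold. The unit ball of $\ell_p$ is $B_p$, and a unit vector has Euclidean length one. The dual norm is $h_K(\by)=\max_{\bD\in K}\by\T\bD$. The vector $\one_s$ consists of $s$ ones followed by zeros, and $\odot$ is the entrywise product. The symbols $g$, $g_i$ and $\bg$ denote independent standard Gaussians. Positive universal constants $c,C$ may change from line to line.

\begin{definition}
\label{def:solvable}
The pair $(l,K)$ is \emph{exactly solvable} if Boolean circuits of size polynomial in $d$, the input length and $\log(1/\eta)$ compute the value of Eq.~\eqref{eq:inner} with additive error $\eta$.
\end{definition}

Using circuits allows a solver unlimited preprocessing of the norm. Our lower bounds use only inverse polynomial accuracy.

\begin{definition}
The distance $\dist(K,K')$ is the least $D$ such that $\lambda K'\subseteq K\subseteq D\lambda K'$ for some $\lambda>0$. The ball $K$ is \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates.
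\end{definition}

Thus an exact solver for $K'$ determines the radius of robustness against $K$ up to the factor $\dist(K,K')$.

\section{Warm Up}
\label{sec:warmup}

\subsection{Three Exact Solutions}
\label{sec:three}

If $l$ is affine, Eq.~\eqref{eq:inner} is one evaluation of the dual norm. If $l$ is quadratic and $K$ is an ellipsoid, it is the trust region problem. This has the one-dimensional dual used by \citet[Theorem~4]{maurya} and is solvable in polynomial time \citep{ye}. If $K$ has polynomially many vertices, we enumerate them. These methods can be combined, since a convex function has the same maximum on a union of sets and on its convex hull.

The semidefinite program of \citet[Theorem~5]{maurya} is not a fourth exact solution. Take $K=B_\infty\subset\R^3$, $\bx=\mathbf0$ and $\bO=4\bI-\one_3\one_3\T$. The value of Eq.~\eqref{eq:ggm} is $11$. The program has value at least $12$, attained by the block diagonal matrix with blocks $(3\bI-\one_3\one_3\T)/2$ and $1$. \citet{xie} also notes that the $\ell_\infty$ problem is NP-hard, and works with an upper bound on it.

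\subsection{Two Replacements for a Symmetric Norm}
\label{sec:surrogates}

Let $K$ be symmetric, with Euclidean inradius $r$ and circumradius $R$, and let $a=h_K(\be_1)$. Define
\begin{align*}
D(K,t)=\max_{\by\ne\mathbf0}\frac{h_K(\by)}{\max\{a\|\by\|_\infty,\,t\|\by\|_2\}},
\qquad
D_l(K)=\begin{cases}D(K,r)&\text{if $l$ is quadratic,}\\ D(K,R/\sqrt d)&\text{otherwise.}\end{cases}
\end{align*}
Equivalently, $D(K,t)$ is the least $D$ with $K\subseteq D\conv(aB_1\cup tB_2)$. From now on, $l$ is not affine.

\begin{theorem}
\label{thm:upper}
For every symmetric $K$ there is a ball $K'$ such that $(l,K')$ is exactly solvable and $\dist(K,K')\le2D_l(K)$. For quadratic $l$, it is $\conv(aB_1\cup rB_2)$ with rounded radii. Otherwise it is a polytope with $O(d^2)$ vertices.
\end{theorem}

The proof, and the computation of the entries of Table~\ref{tab:results}, are in Appendix~\ref{app:warmup}.

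\section{Main Results}
\label{sec:main}

We now show that Theorem~\ref{thm:upper} is optimal. The competing ball is arbitrary, so we need criteria for hardness that assume nothing about the norm. Full proofs are in Appendix~\ref{app:main}.

\subsection{Gaussian Graphical Models under Any Norm}

For a matrix $\bY\in\R^{d\times M}$ with columns $\by_i$, and for $0<\rho\le1$, let
\begin{align*}
\sigma(\bY)=\max_{\|\bv\|_2\le1}h_K(\bY\bv)=\max_{\bD\in K}\|\bY\T\bD\|_2,
\qquad
F_\rho(\bY)=\E\,h_K\Big(\sum_{i=1}^Mb_ig_i\by_i\Big),
\end{align*}
where the $b_i$ are independent Bernoulli variables with mean $\rho$.

\begin{definition}
The \emph{dropout defect} and the \emph{width ratio} of $K$ are
\begin{align*}
\delta(K)=\sup_{\bY}\frac{|\sqrt2\,F_{1/2}(\bY)-F_1(\bY)|}{\sigma(\bY)},
\qquad
\omega(K)=\sup_{\bY}\frac{F_1(\bY)}{\sigma(\bY)},
\end{align*}
where $\bY$ ranges over nonzero matrices with at most $d^2$ columns.
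\end{definition}

Dropping each term with probability $1/2$ and multiplying the rest by $\sqrt2$ preserves the covariance of the sum. The defect measures how much the dual norm notices this change. Jensen's inequality gives $F_{1/2}\le F_1$, and $\bY$ has rank at most $d$, so $\delta(K)\le\omega(K)\le\sqrt d$. For example, $\delta(B_2)=O(1)$ and $\delta(B_1)=O(\sqrt{\log d})$, while $\bY=\bI$ shows that $\delta(B_\infty)\ge c\sqrt d$.

\begin{theorem}
\label{thm:dropout}
There is a universal constant $C_0$ with the following property. Let $K$ be the unit ball of any norm, let $n\ge2$, and suppose that $\delta(K)\ge C_0(n\log d)^5$. Then there are $t>0$ and a circuit of size $\poly(d)$ that maps each 3-CNF formula $\varphi$ with $n$ clauses to a rational matrix $\bB$, such that $\bO=\bB\bB\T\succ0$ and
\begin{align*}
\varphi\text{ satisfiable}\ \Longrightarrow\ Q_K(\bO)\ge(1+d^{-1/2})\,t,
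\qquad
\varphi\text{ unsatisfiable}\ \Longrightarrow\ Q_K(\bO)\le t.
\end{align*}
\end{theorem}

\begin{proof}[Proof sketch]
We move the variance of each Gaussian coefficient from $1/2$ towards $\{0,1\}$ by a martingale. If the defect is large, some step changes the expected dual norm by much more than its fluctuations. We then build a random matrix $\bA$ such that, for each unit vector $\bz$, the entries of $\bA\bz$ take this step with a length set by a quartic polynomial in $\bz$. The polynomial encodes $\varphi$. By concentration, $h_K(\bY\bA\bz)$ is nearly a function of this polynomial alone, whatever the norm is. A suitable range of step lengths makes satisfying assignments the maximizers.
\end{proof}

\subsection{Other Convex Losses}

For a non-quadratic loss, the same construction makes the Euclidean ball hard. Dvoretzky's theorem then transfers hardness to every norm with a large width ratio. \citet{bgglt} use it in a similar way for $\ell_p$ norms.

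\begin{theorem}
\label{thm:width}
Suppose that $l$ is not quadratic. There is a constant $C_l\ge1$ with the following property. Let $K$ be the unit ball of any norm, let $n\ge2$, and suppose that $\omega(K)\ge n^{C_l}$. Then there are $t\in\R$ and a circuit of size $\poly(d)$ that maps each 3-CNF formula with $n$ clauses to an instance of Eq.~\eqref{eq:inner}. Its value is at least $t+n^{-C_l}$ if the formula is satisfiable, and at most $t$ otherwise.
\end{theorem}

\subsection{The Closest Exactly Solvable Norm}

Repeated dropout turns a small defect into two inequalities that survive a change of norm. The first says that the dual norm has type 2. The second has the form of Bernstein's inequality. Its two terms will produce the Euclidean ball and the $\ell_1$ ball of Theorem~\ref{thm:upper}.

\begin{lemma}
\label{lem:moments}
Let $K$ be the unit ball of any norm, and let $\bY$ have at most $d^2$ columns. Put $\bar\delta=1+\delta(K)$, $S_2=(\sum_ih_K(\by_i)^2)^{1/2}$ and $S_\infty=\max_ih_K(\by_i)$. For every integer $J\ge0$ and $\rho=2^{-J}$,
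\begin{align}
F_1(\bY)&\le C\bar\delta\,(\log d)\,S_2,\label{eq:type}\\
F_\rho(\bY)&\le C\bar\delta\,(1+J)\sqrt\rho\,F_1(\bY)+C\bar\delta^2S_\infty.\label{eq:bernstein}
\end{align}
\end{lemma}

\begin{theorem}[Main theorem]
\label{thm:main}
Let $K$ be symmetric and let $K'$ be the unit ball of any norm. Then
\begin{align}
D(K,r)&\le C\dist(K,K')\,(1+\delta(K'))^2\log^3d,\label{eq:geo1}\\
D(K,R/\sqrt d)&\le C\dist(K,K')\,\omega(K')^2\log^2d.\label{eq:geo2}
\end{align}
Consequently, if $(l,K')$ is exactly solvable, the following hold.
\begin{enumerate}
\item Unless $\collapse$, there is no $c>0$ with $\dist(K,K')\le d^{-c}D_l(K)$ for all large $d$.
\item If 3SAT with $n$ clauses needs circuits of size $2^{n^{\Omega(1)}}$ for all large $n$, then for all large $d$ we have $\dist(K,K')\ge D_l(K)/\log^{O(1)}d$.
\end{enumerate}
\end{theorem}

The case $K'=K$ gives a converse to Section~\ref{sec:three}. Under the second hypothesis, a symmetric ball with an exact solution for graphical models is within a polylogarithmic factor of $\conv(aB_1\cup rB_2)$. One with an exact solution for a non-quadratic loss is that close to a polytope with $O(d^2)$ vertices.

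\section{Implications}
\label{sec:implications}

\subsection{Norms without Symmetry}

The dual norm has (Gaussian) cotype $q\in[2,\infty)$ with constant $\Lambda\ge1$ if every finite family of vectors satisfies $(\sum_ih_K(\by_i)^q)^{1/q}\le\Lambda\,\E\,h_K(\sum_ig_i\by_i)$. Let $e(K)$ be the distance from $K$ to the closest ellipsoid.

\begin{theorem}
\label{thm:cotype}
Suppose that $h_K$ has cotype $q$ with constant $\Lambda$. Then
\begin{align*}
e(K)\le\big(C\Lambda\,(1+\delta(K))\log d\big)^{2q}.
\end{align*}
If $q=2$, then every unit ball $K'$ satisfies $e(K)\le C\Lambda\dist(K,K')\,(1+\delta(K'))\log d$.
\end{theorem}

Fix $q$ and $\Lambda$, and consider a quadratic loss. By Theorem~\ref{thm:dropout}, a family with $e(K)\ge d^c$ has no exact solution unless $\collapse$. For $q=2$, both conclusions of Theorem~\ref{thm:main} hold with $e(K)$ in place of $D_l(K)$, so an ellipsoid is the optimal replacement. This applies to every zonotope, that is, every linear image of a cube, because subspaces of $\ell_1$ have cotype 2. It also applies to matrix perturbations bounded in spectral norm, because the trace norm has cotype 2 \citep{tomczak}.

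\subsection{Adversarial Training}

A training algorithm need not solve any inner problem explicitly, so training could in principle be easier. For samples $\bx^{(1)},\dots,\bx^{(N)}$ and a radius $\epsilon$, consider
\begin{align}
\label{eq:outer}
\min_{\bO\succ0}\ -\log\det\bO+\frac1N\sum_{i=1}^N\max_{\bD\in\epsilon K}(\bx^{(i)}+\bD)\T\bO(\bx^{(i)}+\bD).
\end{align}

\begin{theorem}
\label{thm:training}
Let $K$ be the unit ball of any norm. Suppose that circuits of polynomial size return, for all rational samples and radii, a matrix whose objective in Eq.~\eqref{eq:outer} is within $d^{-33}$ of the minimum. Then circuits of polynomial size compute $Q_K(\bO)$ with relative error $O(d^{-2})$ for every rational $\bO\succ0$.
\end{theorem}

This error is smaller than the gap in Theorem~\ref{thm:dropout}. Hence all our lower bounds for the quadratic loss hold for training. The proofs for this section are in Appendix~\ref{app:implications}.

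\section{Concluding Remarks}

For symmetric threat models, no exactly solvable norm improves by a power of the dimension on what the trust region method and vertex enumeration already give. Our results have three limits. A small dropout defect is necessary for an exact solution, and we do not claim that it is sufficient. The reductions use advice that depends on the norm. Finally, they use general weights, so they do not apply to separable inner problems such as those of matrix completion.

\appendix

\section{Proofs of Section~\ref{sec:warmup}: Warm Up}
\label{app:warmup}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{lemma}
\label{lem:orbit}
For every $\bv\in\R^d$ there are at most $d^2$ signed permutations $\bv_j$ of $\bv$, and probability weights $\lambda_j$, such that $\sum_j\lambda_j\bv_j\bv_j\T=(\|\bv\|_2^2/d)\,\bI$.
\end{lemma}

\begin{proof}
The identity holds for the uniform average over all signed permutations. Apply Carath\'eodory's theorem, noting that $d(d+1)/2+1\le d^2$.
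\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Averaging a point of $K$ over sign changes of its last $d-1$ coordinates shows that $a\be_1\in K$, so $aB_1\subseteq K$. Choose rationals $a'\in[a/2,a]$ and $r'\in[r/2,r]$.

For quadratic $l$, let $K'=\conv(a'B_1\cup r'B_2)\subseteq K$. Its dual norm is $\max\{a'\|\by\|_\infty,r'\|\by\|_2\}$, so $K\subseteq2D(K,r)K'$. Its inner problem consists of $2d$ evaluations and one trust region problem.

For other $l$, take a rational $\bv\in K$ with $\|\bv\|_2\ge R/2$. Let $K'\subseteq K$ be the convex hull of the points $\pm a'\be_i$ and the points $\pm\bv_j$ of Lemma~\ref{lem:orbit}. Then $h_{K'}(\by)\ge a'\|\by\|_\infty$ and
\[
h_{K'}(\by)^2\ge\sum_j\lambda_j(\bv_j\T\by)^2\ge\frac{R^2}{4d}\|\by\|_2^2.
\]
Hence $K\subseteq2D(K,R/\sqrt d)K'$, and we can enumerate the vertices of $K'$.
\end{proof}

\subsection{The Entries of Table~\ref{tab:results}}

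In all cases below $a=1$. For $K=B_p$ we have $h_K=\|\cdot\|_q$, where $1/p+1/q=1$.

If $p\ge2$, then $r=1$ and $R=d^{1/2-1/p}$. The inequality $\|\by\|_q\le R\|\by\|_2$ gives $D(K,r)\le R$ and $D(K,R/\sqrt d)\le\sqrt d$. Both bounds are attained at $\one_d$.

If $p\le2$, then $r=d^{1/2-1/p}$ and $R=1$. The inequality $\|\by\|_q\le\|\by\|_\infty^{1-2/q}\|\by\|_2^{2/q}$ gives $D(K,r)\le r^{-2/q}$. This is attained within a factor $2$ at $\one_s$ with $s=\lfloor r^{-2}\rfloor$. Also $D(K,1/\sqrt d)=\max_{\by}\|\by\|_q/\|\by\|_\infty=d^{1/q}$.

For $K=B_\infty\cap kB_1$ with an integer $k\le d$, we have $r=\min\{1,k/\sqrt d\}$ and $R=\sqrt k$. Since $h_K(\by)\le\min\{k\|\by\|_\infty,\sqrt k\|\by\|_2\}$, we get $D(K,t)\le\min\{k,\sqrt k/t\}$, with equality at $\one_k$.

\section{Proofs of Section~\ref{sec:main}: Main Results}
\label{app:main}

We use symmetrization, the contraction principle, and the fact that Rademacher averages in a normed space are at most $\sqrt{\pi/2}$ times Gaussian averages \citep{lt}. We also use three standard facts.
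\begin{enumerate}
\item[(F1)] A $1$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $Ce^{-ct^2}$. So does a convex $1$-Lipschitz function of independent variables in $[0,1]$ \citep{lt,tal95}.
\item[(F2)] If $|\cdot|\le\|\cdot\|_2$ is a seminorm on $\R^M$ and $k\ge1$, there is $\mathbf H\in\R^{M\times k}$ with $\big||\mathbf H\bz|-\E|\bg|\big|\le C\sqrt k$ for all unit $\bz$. This is Dvoretzky's theorem in the form of \citet{gordon}.
\item[(F3)] A binomial variable whose mean is at least an integer $s$ is itself at least $s$ with probability at least $1/2$ \citep{kaas}.
\end{enumerate}

\subsection{Encoding a Formula in a Random Vector}

A formula $\varphi$ with $n$ clauses has $3n$ positions, each holding a literal over at most $3n$ variables. There are at most $(6n)^{3n}$ formulas. We index the coordinates of $\R^{3n}$ by the positions.

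Let $\mathcal S$ be the space of symmetric $3n\times3n$ matrices with the Frobenius inner product. Let $\bG$ be uniform on its unit sphere, and let $\gamma$ have the law of the inner product of $\bG$ with a fixed unit element. Then $\gamma$ is symmetric, $|\gamma|\le1$, and $\E\gamma^2=1/\dim\mathcal S\ge1/(6n^2)$. Put $\kappa=1/(18n^2)$. The first lemma is a variant of the quartic of \citet{motzkin}.

\begin{lemma}
\label{lem:quartic}
One can compute from $\varphi$, in polynomial time, an orthogonal projection $\Pi$ of $\mathcal S$ such that $u(\bz)=\|\Pi(\bz\bz\T)\|_F^2$ has the following properties. If $\varphi$ is satisfiable, then $u(\bz)=0$ for some unit $\bz$. Otherwise $\kappa\le u(\bz)\le1$ for all unit $\bz$.
\end{lemma}

\begin{proof}
Call a pair of positions a conflict if they hold complementary literals. Let $\Pi$ project onto the span of the matrices $\be_i\be_j\T+\be_j\be_i\T$ for conflicts $\{i,j\}$, together with the diagonal matrices of trace zero that are constant on each clause. Let $\mu_k$ be the sum of $z_i^2$ over clause $k$. For unit $\bz$,
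\[
u(\bz)=2\sum_{\text{conflicts }\{i,j\}}z_i^2z_j^2+\frac13\sum_{k=1}^n\Big(\mu_k-\frac1n\Big)^2.
\]
If $\varphi$ is satisfiable, put $1/\sqrt n$ on one true literal of each clause. Suppose that it is not. If some $\mu_k\le1/(2n)$, then $u(\bz)\ge1/(12n^2)$. Otherwise each clause has a position with $z_i^2\ge1/(6n)$. Two of these positions conflict, so $u(\bz)\ge\kappa$.
\end{proof}

\begin{lemma}
\label{lem:vector}
Let $\alpha,\beta\in[0,1]$ and $\mathcal T=\sqrt\alpha\,\Pi+\sqrt\beta\,(\mathrm{Id}-\Pi)$. Let $W\in[0,1]$, $\bG$ and $\bg\in\R^{3n}$ be independent. Then
\[
\bxi=\big(W\bI+W(1-W)\,\mathcal T(\bG)\big)^{1/2}\bg
\]
is well defined and $\|\bxi\|_2\le\|\bg\|_2$. For each unit $\bz$, the variable $\bxi\T\bz$ has the law of
\[
\Big(W+W(1-W)\sqrt{\theta(\bz)}\,\gamma\Big)^{1/2}g,
\qquad\text{where}\quad\theta(\bz)=\alpha+(1-u(\bz))(\beta-\alpha)
\]
and $W,\gamma,g$ are independent.
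\end{lemma}

\begin{proof}
Since $\|\mathcal T(\bG)\|_F\le1$, the matrix under the square root has its eigenvalues in $[W^2,2W-W^2]\subseteq[0,1]$. Given $W$ and $\bG$, the variable $\bxi\T\bz$ is a centered Gaussian. As $\mathcal T$ is self-adjoint, its variance is $W+W(1-W)\langle\bG,\mathcal T(\bz\bz\T)\rangle$. Finally, $\|\mathcal T(\bz\bz\T)\|_F^2=\alpha u(\bz)+\beta(1-u(\bz))=\theta(\bz)$, and the law of $\bG$ is rotation invariant.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dropout}}

\begin{lemma}
\label{lem:martingale}
Let $W_0=1/2$ and $W_{k+1}=W_k+W_k(1-W_k)\gamma_k$, where the $\gamma_k$ are independent copies of $\gamma$. Then $W_k\in[0,1]$ converges almost surely to a Bernoulli variable $b$ with mean $1/2$, and $\E|W_k-b|\le e^{-k/(72n^2)}$.
\end{lemma}

\begin{proof}
Put $s=1+(1-W_k)\gamma_k$ and $t=1-W_k\gamma_k$. These are nonnegative, with $W_{k+1}=sW_k$ and $1-W_{k+1}=t(1-W_k)$. Since $s-t=\gamma_k$ and $s+t\le3$,
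\[
\sqrt{st}=\frac{s+t}2-\frac{(s-t)^2}{2(\sqrt s+\sqrt t)^2}\le\frac{s+t}2-\frac{\gamma_k^2}{12}.
\]
The conditional mean of the right side is at most $1-1/(72n^2)$. Thus $\E\sqrt{W_k(1-W_k)}\le e^{-k/(72n^2)}$. The bounded martingale $W_k$ therefore has a limit $b\in\{0,1\}$, with $\E[b\mid W_k]=W_k$. It follows that $\E|W_k-b|=2\E\,W_k(1-W_k)\le\E\sqrt{W_k(1-W_k)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dropout}]
Write $\delta=\delta(K)$. Since $\delta\le\sqrt d$, we have $n\le d$. Choose $\bY$ with $M\le d^2$ columns, $\sigma(\bY)=1$ and $|\sqrt2F_{1/2}-F_1|\ge\delta/2$. The seminorm $|\bv|=h_K(\bY\bv)$ satisfies $|\bv|\le\|\mathbf P\bv\|_2$, where $\mathbf P$ projects onto the row space of $\bY$ and has rank at most $d$. Hence
\[
\Phi(\bv)=\E|\bv\odot\bg|
\]
is convex, $1$-Lipschitz, and at most $\sqrt d$ on $[0,1]^M$.

\emph{Step 1: Choosing a step of the martingale.} For $\theta\in[0,1]$, let $G_k(\theta)=\E\,\Phi(\sqrt{\bV})$. Here the entries of $\bV$ are independent copies of $W_k+W_k(1-W_k)\sqrt\theta\,\gamma_k$, and the square root is entrywise. Then
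\[
G_0(0)=F_1/\sqrt2,\qquad G_k(1)=G_{k+1}(0).
\]
If $(V_i,V_i')$ are identically distributed pairs in $[0,1]^2$, then
\[
|\E\,\Phi(\sqrt{\bV})-\E\,\Phi(\sqrt{\bV'})|\le\E\|\sqrt{\bV}-\sqrt{\bV'}\|_2\le d\sqrt{\E|V_1-V_1'|}.
\]
This has two consequences. First,
\begin{align}
\label{eq:holder}
|G_k(\theta)-G_k(\theta')|\le d\,|\theta-\theta'|^{1/4}.
\end{align}
Second, by Lemma~\ref{lem:martingale}, $|G_{k_0}(0)-F_{1/2}|\le1$ for $k_0=\lceil144n^2\log d\rceil$. Thus $|G_{k_0}(0)-G_0(0)|\ge\delta/(2\sqrt2)-1\ge\delta/4$. By telescoping, there are $k<k_0$ and $\alpha\in\{0,1\}$ such that $G=G_k$ satisfies
\[
G(1-\alpha)-G(\alpha)\ge\frac{\delta}{4k_0}.
\]

\emph{Step 2: Choosing the step lengths.} The function $G$ need not be monotone, so we use its running maxima
\[
U_j=\max\{G(\theta):\theta\in[0,1],\ |\theta-\alpha|\le(1-\kappa)^j\}.
\]
We have $U_0\ge G(1-\alpha)$. For $j_0=\lceil4\kappa^{-1}\log d\rceil$, Eq.~\eqref{eq:holder} gives $U_{j_0}\le G(\alpha)+1$. Hence, for large $C_0$, some $j<j_0$ satisfies
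\begin{align}
\label{eq:gap}
U_j-U_{j+1}\ge\frac{\delta/(4k_0)-1}{j_0}\ge\frac{c\,\delta}{n^4\log^2d}\ge c\,C_0\,n\log^3d.
\end{align}
Let $\beta$ attain the maximum defining $U_j$, and define $\theta(\bz)$ as in Lemma~\ref{lem:vector}. If $\varphi$ is satisfiable, some unit $\bz$ has $\theta(\bz)=\beta$, so $G(\theta(\bz))=U_j$. Otherwise every unit $\bz$ has $|\theta(\bz)-\alpha|\le(1-\kappa)|\beta-\alpha|$, so $G(\theta(\bz))\le U_{j+1}$. The choices of $k,\alpha,j,\beta$ do not depend on $\varphi$.

\emph{Step 3: Concentration.} Let $\bA\in\R^{M\times3n}$ have independent rows drawn as in Lemma~\ref{lem:vector}, with $W$ distributed as $W_k$. We use the same draws $(W^{(i)},\bG^{(i)},\bg^{(i)})$ for all formulas. Fix $\varphi$ and a unit $\bz$. Then $\bA\bz$ has the law of $\sqrt{\bV}\odot\bg$, with $\bV$ as in Step~1 for $\theta=\theta(\bz)$. Given $\bV$, the map $\bg\mapsto|\sqrt{\bV}\odot\bg|$ is $1$-Lipschitz with mean $\Phi(\sqrt{\bV})$. Applying (F1) to this map and then to $\Phi$ gives
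\[
\Pr\Big[\big||\bA\bz|-G(\theta(\bz))\big|>t\Big]\le Ce^{-ct^2}.
\]
Take a union bound over all formulas and a $d^{-5}$-net of the sphere with at most $(3d^5)^{3n}$ points. With probability at least $3/4$, all these deviations are at most $C\sqrt{n\log d}$. By Markov's inequality, with probability at least $3/4$ we also have $\|\bA\|_F^2\le\sum_i\|\bg^{(i)}\|_2^2\le12d^3$ for all formulas.

Fix draws for which both events hold. Moving $\bz$ by $d^{-5}$ changes $|\bA\bz|$ by at most $1$. It changes $\theta(\bz)$ by at most $4d^{-5}$, and so changes $G(\theta(\bz))$ by at most $2$. Therefore, for all $\varphi$ and all unit $\bz$,
\[
\big||\bA\bz|-G(\theta(\bz))\big|\le\zeta:=C\sqrt{n\log d}.
\]

\emph{Step 4: The instance.} For large $C_0$, Eq.~\eqref{eq:gap} gives $U_j-U_{j+1}\ge2\zeta+3$. Put $\tau=U_{j+1}+\zeta+1$, so that $1\le\tau\le U_j\le\sqrt d$. The quantity $\sigma(\bY\bA)=\max_{\|\bz\|_2=1}|\bA\bz|$ is at least $\tau+2$ if $\varphi$ is satisfiable, and at most $\tau-1$ otherwise.

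The circuit stores $\bY$, $\alpha$, $\beta$ and the draws to $\poly(d)$ bits. It computes $\bY\bA$ with error $2^{-\poly(d)}$, which is possible because the square root of a positive semidefinite matrix is $1/2$-H\"older and computable in polynomial time. It then appends the columns of $2^{-\poly(d)}\bI$ to obtain a matrix $\bB$ of rank $d$. Since $K\subseteq2^{\poly(d)}B_2$, the precision can be chosen so that $|\sigma(\bB)-\sigma(\bY\bA)|\le1$. Now $Q_K(\bB\bB\T)=\sigma(\bB)^2$ and $\tau+1\ge(1+d^{-1/2})\tau$, so the theorem holds with $t=\tau^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:width}}

\begin{proof}
In this proof, constants may depend on $l$.

\emph{Step 1: A gap in expectation.} The function $\psi(x,v)=\E\,l(x+\sqrt v\,g)$ is smooth for $v>0$, and the heat equation gives $\partial_v^2\psi=\frac14\partial_x^4\psi$. If this vanished identically, each $\psi(\cdot,v)$ would be a convex polynomial of degree at most three, hence at most two. So would the pointwise limit $l$ as $v\to0$, contrary to assumption. Thus there are $x_0\in\R$ and $s>0$ such that $f(v)=\E\,l(x_0+s\sqrt v\,g)$ has $f''(1/2)\ne0$.

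Choose $\theta_0\in(0,1]$ so that $f''$ has no zero within distance $\sqrt{\theta_0}/4$ of $1/2$. Let $G(\theta)=\E f(1/2+\sqrt\theta\,\gamma/4)$. Since $\E\gamma=0$,
\[
G'(\theta)=\frac1{8\sqrt\theta}\,\E\Big[\gamma\big(f'(1/2+\sqrt\theta\,\gamma/4)-f'(1/2)\big)\Big].
\]
By the mean value theorem, $G'$ has constant sign on $(0,\theta_0]$ and $|G'|\ge c\,\E\gamma^2\ge cn^{-2}$. Let $\beta$ be the endpoint of $[0,\theta_0]$ at which $G$ is larger, and let $\alpha$ be the other endpoint. Draw $\bxi$ as in Lemma~\ref{lem:vector} with $W=1/2$. For unit $\bz$, we have $\E\,l(x_0+s\,\bxi\T\bz)=G(\theta(\bz))$. The maximum of this over unit $\bz$ is $G(\beta)$ if $\varphi$ is satisfiable. Otherwise it is at most $G(\beta)-8\eta$, where $\eta=cn^{-4}$.

\emph{Step 2: Sampling.} Let $L(\bz)=\frac1m\sum_{j=1}^ml(x_0+s\,\bxi_j\T\bz)$ for independent copies $\bxi_j$, with the same draws $(\bG^{(j)},\bg^{(j)})$ for all formulas. A convex function of polynomial growth has subgradients of polynomial growth. Hence $Z_j=C(1+\|\bg^{(j)}\|_2)^C$ bounds both the absolute value and the Lipschitz constant of the $j$-th term on $2B_2$, for every $\varphi$. Also $\E Z_j^2\le n^{O(1)}$.

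There are $e^{O(n\log n)}$ pairs consisting of a formula and a point of an $n^{-O(1)}$-net of the sphere. By symmetrization and the maximal inequality for Rademacher sums, the expected maximum of $|L(\bz)-G(\theta(\bz))|$ over these pairs is at most $C\sqrt{n\log n\cdot\E Z_1^2/m}$. Choose a fine enough net, and then a large enough $m=n^{O(1)}$. By Markov's inequality, we can fix the draws so that, for every $\varphi$, the function $L$ is $n^{O(1)}$-Lipschitz on $2B_2$ and $|L(\bz)-G(\theta(\bz))|\le\eta$ on the whole sphere. Since $L$ is convex, it has the same maximum on $B_2$ as on the sphere.

\emph{Step 3: Passing to $K$.} Choose $\bY$ with $\sigma(\bY)=1$ and $F_1\ge\omega(K)/2$. Apply (F2) to $|\bv|=h_K(\bY\bv)$ with $k=3n$, and put $\bB=\bY\mathbf H/F_1$. The set $\bB\T K$ has support function $\bz\mapsto h_K(\bB\bz)$, so
\[
(1-\eta')B_2\subseteq\bB\T K\subseteq(1+\eta')B_2,\qquad\eta'=C\sqrt n/\omega(K).
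\]
With $\bw_j=s\bB\bxi_j$ and $c_j=x_0$, the value of Eq.~\eqref{eq:inner} is the maximum of $L$ on $\bB\T K$. For large $C_l$, this is within $\eta$ of its maximum on $B_2$. Rounding to $\poly(d)$ bits, as in the previous proof, costs at most another $\eta$. The total error is at most $3\eta$, so a gap of $2\eta\ge n^{-C_l}$ remains.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:moments}}

\begin{proof}
We halve the sum repeatedly, as in the sparsification argument of \citet{tal90}. Let $\bb^{(j)}$ have independent Bernoulli entries with mean $2^{-j}$. Put $\sigma_j=\sigma(\bY\diag(\bb^{(j)}))$ and $f_j=2^{j/2}F_{2^{-j}}(\bY)$. Apply the definition of $\delta=\delta(K)$ to $\bY\diag(\bb^{(j)})$ and average over $\bb^{(j)}$. This gives
\begin{align}
\label{eq:halving}
|f_{j+1}-f_j|\le\delta\,2^{j/2}\,\E\sigma_j.
\end{align}

For Eq.~\eqref{eq:type}, note that $\sigma_j^2\le\sum_ib_i^{(j)}h_K(\by_i)^2$. Hence $|f_{j+1}-f_j|\le\delta S_2$. For $j_1=\lceil2\log_2d\rceil$, the triangle and Cauchy--Schwarz inequalities give $f_{j_1}\le2^{-j_1/2}\sum_ih_K(\by_i)\le S_2$. Therefore $F_1=f_0\le(1+\delta j_1)S_2$.

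For Eq.~\eqref{eq:bernstein}, let $\varepsilon_i$ be independent signs. Symmetrization gives
\[
\E\sigma_j^2\le2^{-j}\sigma(\bY)^2+2\,\E\max_{\bD\in K}\sum_i\varepsilon_ib_i^{(j)}(\by_i\T\bD)^2.
\]
The square is $2S_\infty$-Lipschitz on $[-S_\infty,S_\infty]$. By contraction and comparison with Gaussians, the last term is at most $CS_\infty F_{2^{-j}}$. Also $\sigma(\bY)\le2F_1$, because $F_1\ge\E|\bD\T\bY\bg|$ for each $\bD\in K$. Substituting in Eq.~\eqref{eq:halving},
\[
f_{j+1}\le f_j+2\delta F_1+C\delta\,2^{j/4}\sqrt{S_\infty f_j}.
\]
Summing these inequalities shows that $f^\star=\max_{j\le J}f_j$ satisfies
\[
f^\star\le(1+2\delta J)F_1+C\delta\,2^{J/4}\sqrt{S_\infty f^\star}\le(1+2\delta J)F_1+\tfrac12f^\star+C\delta^22^{J/2}S_\infty.
\]
Since $F_\rho\le2^{-J/2}f^\star$, the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Scaling changes neither $\delta$ nor $\omega$, so assume that $K'\subseteq K\subseteq DK'$ with $D=\dist(K,K')$. Put $\bar\delta=1+\delta(K')$ and $t=\E\,h_{K'}(\bg)/\sqrt d$.

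\emph{Step 1: Bounding the dual norm.} Let $1\le s\le d$ be an integer. Choose $\rho=2^{-J}\in[s/d,2s/d)$, and let $\bb$ have independent Bernoulli entries with mean $\rho$. By the symmetry of $K$, Jensen's inequality and (F3),
\[
D\,\E\,h_{K'}(\bb\odot\bg)\ge\E\,h_K(\bb\odot\bg)\ge\sqrt{2/\pi}\;\E\,h_K(\bb)\ge c\,h_K(\one_s).
\]
Apply Eq.~\eqref{eq:bernstein} to $K'$ and $\bY=\bI$, for which $F_1=t\sqrt d$ and $S_\infty\le a$. We obtain
\[
h_K(\one_s)\le CD\big(\bar\delta\,t\sqrt s\log d+\bar\delta^2a\big).
\]
Now let $y_1\ge\dots\ge y_d\ge0$, and split the coordinates into the blocks $[s,2s)$ for $s=1,2,4,\dots$. A symmetric norm is monotone in the absolute values of the coordinates, and $y_s\sqrt s\le\|\by\|_2$. Hence
\begin{align}
\label{eq:dualbound}
h_K(\by)\le\sum_{s=1,2,4,\dots}y_s\,h_K(\one_s)\le CD\big(\bar\delta\,t\,\|\by\|_2\log^2d+\bar\delta^2a\,\|\by\|_\infty\log d\big).
\end{align}
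By symmetry, the final bound holds for every $\by$.

\emph{Step 2: Bounding $t$.} Let $\bv$ be a unit vector with $h_K(\bv)=r$, and take $\bv_j,\lambda_j$ from Lemma~\ref{lem:orbit}. Then $\bg/\sqrt d$ has the law of $\sum_jg_j\sqrt{\lambda_j}\,\bv_j$, and $h_{K'}(\bv_j)\le r$. Applying Eq.~\eqref{eq:type} to $K'$ gives $t\le C\bar\delta\,r\log d$. With Eq.~\eqref{eq:dualbound}, this proves Eq.~\eqref{eq:geo1}.

The circumradius of $K'$ is at most $R$, so the definition of $\omega$ gives $t\le\omega(K')R/\sqrt d$. Also $\bar\delta\le3\omega(K')$, since $\omega(K')\ge\max\{\delta(K'),1/2\}$. With Eq.~\eqref{eq:dualbound}, this proves Eq.~\eqref{eq:geo2}.

\emph{Step 3: The consequences.} Let $\chi=\delta(K')$ if $l$ is quadratic, and $\chi=\omega(K')$ otherwise. A solver for a quadratic loss computes $Q_{K'}(\bB\bB\T)$: take the columns of $\bB$ and their negatives as the $\bw_j$, with $c_j=0$. By Theorems~\ref{thm:dropout} and~\ref{thm:width}, there is therefore a constant $C'$ such that 3SAT with $n$ clauses has circuits of size $\poly(d)$ whenever $\chi\ge(n\log d)^{C'}$.

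If $\dist(K,K')\le d^{-c}D_l(K)$ for all large $d$, then Eq.~\eqref{eq:geo1} or Eq.~\eqref{eq:geo2} gives $\chi\ge d^{c/3}$ for all large $d$. Taking $d$ to be a large fixed power of $n$ gives $\collapse$. Under the second hypothesis, take $n$ to be a large fixed power of $\log d$. Circuits of size $\poly(d)$ then do not exist, so $\chi\le\log^{O(1)}d$. The same two inequalities give the claim.
\end{proof}

\section{Proofs of Section~\ref{sec:implications}: Implications}
\label{app:implications}

\subsection{Proof of Theorem~\ref{thm:cotype}}

\begin{proof}
We use the theorem of \citet{kwapien}: if $S_2/A'\le F_1\le AS_2$ for all finite families of vectors, then $e(K)\le CAA'$. It suffices to check families of at most $d^2$ vectors. Indeed, by the conic form of Carath\'eodory's theorem, any family can be replaced by at most $d(d+1)/2+1$ rescaled members with the same $\sum_i\by_i\by_i\T$ and the same $S_2$.

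If $q=2$, we may take $A'=\Lambda$. Applying Eq.~\eqref{eq:type} to $K'$ shows that we may take $A=C\dist(K,K')(1+\delta(K'))\log d$. This proves the second claim.

For the first claim, put $\bar\delta=1+\delta(K)$. By Eq.~\eqref{eq:type}, we may take $A=C\bar\delta\log d$. Let $k=\lceil(C_1\Lambda\bar\delta^2)^q\rceil$ for a large universal constant $C_1$. We show that any $M\le d^2$ vectors with $1/2\le h_K(\by_i)\le1$ satisfy
\begin{align}
\label{eq:equalnorm}
F_1\ge\frac{c\sqrt{M/k}}{\log d}.
\end{align}
If $M\le k$, this follows from $F_1\ge\sqrt{2/\pi}\,h_K(\by_1)$. Otherwise choose $\rho=2^{-J}\in[k/M,2k/M)$. By (F3) and the cotype inequality, $F_\rho\ge k^{1/q}/(4\Lambda)\ge C_1\bar\delta^2/4$. For large $C_1$, the last term in Eq.~\eqref{eq:bernstein} is at most half of this bound. The other term then gives Eq.~\eqref{eq:equalnorm}.

For a general family of at most $d^2$ vectors, normalize $S_\infty=1$. The vectors with $h_K(\by_i)<1/(2d)$ contribute at most $1/4$ to $S_2^2\ge1$. The others fall into $O(\log d)$ dyadic classes, and one class contributes at least $cS_2^2/\log d$. Deleting the other vectors does not increase $F_1$. Thus Eq.~\eqref{eq:equalnorm} allows $A'=C\sqrt k\log^{3/2}d$, and $e(K)\le C\bar\delta\sqrt k\log^{5/2}d$. This implies the stated bound.
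\end{proof}

\subsection{Proof of Theorem~\ref{thm:training}}

\begin{proof}
We may assume that $d$ is large. Let $\bar\bO\succ0$ be the input. Rounding a Cholesky factorization gives a rational $\bX\in\R^{d\times d}$ such that $(\bX\bX\T)^{-1}$ lies between $(1-d^{-2})\bar\bO$ and $(1+d^{-2})\bar\bO$. We may therefore assume that $\bar\bO=(\bX\bX\T)^{-1}$. The circuit stores an approximation of the John ellipsoid of $K$, which determines $Q_K(\bar\bO)$ within a factor $O(d)$. It can thus choose a rational $\epsilon$ such that
\[
s:=\epsilon\sqrt{Q_K(\bar\bO)}\in[d^{-7},d^{-6}].
\]
It remains to estimate $s^2$. We train twice with radius $\epsilon$: once on the columns of $\bX$, and once on these columns and the zero vector.

Change coordinates by $\bX^{-1}$. The columns become $\be_1,\dots,\be_d$, and $\epsilon K$ becomes a ball $\tilde K$ with circumradius $s$. Define
\[
P_0(\bO)=\sum_{j=1}^d\max_{\bD\in\tilde K}(\be_j+\bD)\T\bO(\be_j+\bD),
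\qquad
P_1(\bO)=P_0(\bO)+Q_{\tilde K}(\bO).
\]
Both are positively homogeneous. After the substitution $\bO\mapsto\bX\T\bO\bX/N$, the two training objectives equal $-\log\det\bO+P_i(\bO)$, for $i=0,1$, up to additive constants. Let $v_i$ be the minimum of this function and let $\bO_i^\star$ be a minimizer. Evaluating each function at the minimizer of the other gives
\begin{align}
\label{eq:sandwich}
Q_{\tilde K}(\bO_1^\star)\le v_1-v_0\le Q_{\tilde K}(\bO_0^\star).
\end{align}

We have $\tr\bO\le P_i(\bO)\le(1+4ds)\tr\bO$. Comparing $\bO_i^\star$ with $\bI$ shows that its eigenvalues satisfy
\[
\sum_j(\lambda_j-1-\log\lambda_j)\le4d^2s\le4d^{-4}.
\]
Each term is nonnegative, so every $\lambda_j$ is $1+O(d^{-2})$. Since $Q_{\tilde K}(\bI)=s^2$, Eq.~\eqref{eq:sandwich} gives $v_1-v_0=(1+O(d^{-2}))s^2$.

Finally, we recover $v_i$ from the trained matrix $\hat\bO_i$, written in the new variables. Put $t=P_i(\hat\bO_i)/d$. Dividing $\hat\bO_i$ by $t$ lowers the objective by $d(t-1-\log t)$, which must be at most $d^{-33}$. Hence $P_i(\hat\bO_i)=d+O(d^{-16})$ and
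\[
v_i=d-\log\det\hat\bO_i+O(d^{-16}).
\]
As $s^2\ge d^{-14}$, the number $\epsilon^{-2}(\log\det\hat\bO_0-\log\det\hat\bO_1)$ equals $(1+O(d^{-2}))\,Q_K(\bar\bO)$.
\end{proof}

\end{document}
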